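# On the Tightness of Online to Batch Conversion for (Strongly) Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online to batch conversions derive fast statistical rates from logarithmic regret. We prove a converse and measure what the conversion loses, for every fixed class of bounded convex Lipschitz losses on a compact convex subset of $\mathbb{R}^d$. Three properties of such a class are equivalent: minimax excess risk $O(1/T)$ on i.i.d. data, minimax regret $O(\ln T)$ against an adversary, and mixability. In particular, excess risk $c/T$ forces regret at most $cd\ln T+O(1)$.

Suppose further that the losses are strongly convex, not necessarily smooth, and have no common minimizer. Then the minimax average regret exceeds the minimax excess risk by a factor between $(\frac12-o(1))\ln T$ and $(d+o(1))\ln T$ as $T\to\infty$. The constant $\frac12$ is the best one valid in all dimensions, and $d$ cannot be replaced by anything below $\frac{d+1}{2}$.

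## 1 Introduction

An algorithm with small regret yields a learning rule with small excess risk [Cesa-Bianchi et al., 2004]. Kakade and Tewari [2008] showed that this transfer survives at fast rates. For Lipschitz, strongly convex losses, the excess risk of the averaged iterate is at most the average regret plus lower order terms, with high probability.

Their theorem goes in one direction and rests on a sufficient condition. It leaves two questions open. Which convex problems have fast rates at all, and does logarithmic regret account for every one of them? And how much do we lose on a given problem by reasoning through regret?

For a loss $f(\mathbf w;z)$ with $\mathbf w\in S\subset\mathbb R^d$, let $F_P(\mathbf w)=\mathbb E_{Z\sim P}f(\mathbf w;Z)$. The quantities to compare are

$$\mathrm{Val}_T:=\inf_{\text{algorithms}}\ \sup_{z_1,\dots,z_T}\Big\{\sum_{t=1}^T f(\mathbf w_t;z_t)-\min_{\mathbf w\in S}\sum_{t=1}^T f(\mathbf w;z_t)\Big\},$$

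$$\mathrm{Risk}_T:=\inf_{\widehat{\mathbf w}}\ \sup_P\Big\{\mathbb E\,F_P(\widehat{\mathbf w})-\min_{\mathbf w\in S}F_P(\mathbf w)\Big\}.$$

Here $\mathbf w_t\in S$ depends on $z_1,\dots,z_{t-1}$, and $\widehat{\mathbf w}\in S$ depends on $T$ independent draws from $P$.

Our first result (Theorem 2) answers the first question for bounded convex Lipschitz losses on a compact convex domain in $\mathbb R^d$:

$$\mathrm{Risk}_T=O(1/T)\iff \mathrm{Val}_T=O(\ln T)\iff f\text{ is mixable}.$$

Thus a fast rate on i.i.d. data, however it was obtained, implies logarithmic regret on arbitrary sequences.

For the second question, the natural guess is $\mathrm{Val}_T\sim\sum_{t\le T}\mathrm{Risk}_t$, so that the conversion loses exactly $\ln T$. This holds for estimating a bounded mean under square loss [Takimoto and Warmuth, 2000]. For every Lipschitz, strongly convex class in $\mathbb R^d$ without a common minimizer, we prove (Theorem 3)

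$$\Big(\frac12-o(1)\Big)\ln T\ \le\ \frac{\mathrm{Val}_T/T}{\mathrm{Risk}_T}\ \le\ \big(d+o(1)\big)\ln T. \tag{1}$$

The guess fails in both directions. There is a quadratic class with risk about $\frac d{2T}$ and regret at least about $\frac{d(d+1)}4\ln T$ (Theorem 7). For large $d$, there is a class with regret about $\frac d2\ln T$ and risk about $\frac dT$ (Theorem 8).

These are statements about a fixed class as $T\to\infty$, and we make no claim of computational efficiency. The best constant on the right of (1) lies in $[\frac{d+1}2,d]$, and we do not determine it for $d\ge2$.

A logarithmic gap was already known between the worst cases over *all* Euclidean Lipschitz, strongly convex losses [Abernethy et al., 2008, Shalev-Shwartz et al., 2009, Hazan and Kale, 2014]. Those results do not compare the two problems on a given class. Abernethy et al. [2009] relate regret to the Bayes risk, showing that its smoothness suffices for logarithmic regret and that a corner forces $\sqrt T$ regret.

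Mixability characterizes constant regret against finitely many *arbitrary experts* [Vovk, 1998, Haussler et al., 1998]. Our converse uses only i.i.d. data and constant comparators. The closest works are van Erven et al. [2012], who identify mixability of smooth proper losses with curvature of the Bayes risk relative to entropy, and van Erven et al. [2015], who derive fast statistical rates from it (see also Mehta [2017]). The sufficiency half of Theorem 2 combines their ideas with standard tools. Our contributions are the necessity half, the comparison (1), and the two constructions.

The main tool is a lower bound that reads off the curvature of the Bayes risk from the $1/T$ term of the excess risk, with no differentiability assumed (Lemma 1). It is analogous to the saturation theorems for Bernstein polynomials [Berens and Lorentz, 1972].

## 2 Setting

Let $S\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\|\cdot\|$ be any norm and $|\cdot|$ the Euclidean norm. A *class* is a function $f:S\times\mathcal Z\to[0,B]$ that is measurable in $z$. The outcome space $\mathcal Z$ is arbitrary, and we write $f_z=f(\cdot;z)$.

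**Assumption LI.** Every $f_z$ is convex and $L$-Lipschitz with respect to $\|\cdot\|$.

**Assumption LIST** [Kakade and Tewari, 2008]. Assumption LI holds, and every $f_z$ is $\nu$-strongly convex with respect to $\|\cdot\|$.

The class is *nontrivial* if no point minimizes all the $f_z$. Otherwise $\mathrm{Val}_T=\mathrm{Risk}_T=0$. By convexity, randomization does not help a learner.

The class is *$\eta$-mixable* if for every finitely supported distribution $\pi$ on $S$ there is $\mathbf w\in S$ with

$$f(\mathbf w;z)\le-\frac1\eta\ln\mathbb E_{\mathbf u\sim\pi}\,e^{-\eta f(\mathbf u;z)}\qquad\text{for all }z .$$

Define

$$m:=\inf\{1/(2\eta): f\text{ is }\eta\text{-mixable}\},$$

and call the class *mixable* if $m<\infty$. If $0<m<\infty$, the infimum is attained by compactness. If $m=0$, letting $\eta\to\infty$ shows that any finitely many $f_z$ share a minimizer, so the class is trivial.

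For outcomes $z_1,\dots,z_k$ and weights $x\in[0,\infty)^k$, put

$$\Phi(x):=\min_{\mathbf w\in S}\sum_i x_i f(\mathbf w;z_i).$$

This function is concave, Lipschitz and homogeneous of degree one. On the probability simplex it is the Bayes risk.

Draw $P$ from a prior $q$ on the distributions over a finite set of outcomes, and let $\bar P_n$ be its posterior mean after $n$ samples. The least possible expected excess risk is $\mathrm{Bay}_n(q):=\mathbb E[\Phi(\bar P_n)-\Phi(P)]$. Hence $\mathrm{Risk}_n\ge\mathrm{Bay}_n(q)$.

On i.i.d. data, expected regret is at least expected cumulative excess risk, so also $\mathrm{Val}_T\ge\sum_{n<T}\mathrm{Bay}_n(q)$. Let $c_*:=\sup_q\liminf_n n\,\mathrm{Bay}_n(q)$, where the supremum runs over all finite outcome sets and priors. Then

$$\liminf_T T\,\mathrm{Risk}_T\ge c_*,\qquad \liminf_T\frac{\mathrm{Val}_T}{\ln T}\ge c_*. \tag{2}$$

We also use a standard fact. If $G_1,G_2$ are $\mu$-strongly convex on $S$ with minimizers $\mathbf u_1,\mathbf u_2$, then adding their quadratic growth inequalities gives

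$$\mu\|\mathbf u_1-\mathbf u_2\|^2\le (G_1-G_2)(\mathbf u_2)-(G_1-G_2)(\mathbf u_1). \tag{3}$$

## 3 A General Batch to Online Conversion

The following lemma turns an asymptotic statement about i.i.d. data into an exact inequality that holds for every outcome.

**Lemma 1.** *Under assumption LI, $m\le c_*$.*

It leads to our characterization of fast rates.

**Theorem 2.** *For a nontrivial class satisfying LI, the following are equivalent: (a) $\mathrm{Risk}_T=O(1/T)$; (b) $\mathrm{Val}_T=O(\ln T)$; (c) the class is mixable. More precisely,*

$$\liminf_T T\,\mathrm{Risk}_T\ge m,\qquad\liminf_T \frac{\mathrm{Val}_T}{\ln T}\ge m .$$

*If $m<\infty$, then $\mathrm{Val}_T\le md\ln T+O(1)$. In that case there is also an estimator such that, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F_P(\widehat{\mathbf w})-\min_S F_P\le 16\,(B+4m)\,\frac{d+\ln(1/\delta)}{T}.$$

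For $d=1$ this gives the exact leading constant, $\mathrm{Val}_T/\ln T\to m$.

Under LIST we can say more. For $x\neq0$, the minimizer $\mathbf w(x)$ defining $\Phi(x)$ is unique, and by (3) it is locally Lipschitz in $x$. So $\partial_i\Phi(x)=f(\mathbf w(x);z_i)$ is locally Lipschitz on $(0,\infty)^k$, and

$$\beta(x):=-\frac12\sum_i x_i\,\partial_i^2\Phi(x)$$

exists almost everywhere. It is homogeneous of degree zero, and (3) gives $0\le\beta\le L^2/(2\nu)$.

Let $b$ be the supremum of $\operatorname{ess\,sup}\beta$ over all finite lists of outcomes. Allowing repeated outcomes does not change $b$. For smooth losses with an interior minimizer, $\beta=\frac12\operatorname{tr}(H^{-1}\Sigma)$, where $H$ is the Hessian of the risk and $\Sigma$ the gradient covariance. This trace is familiar from cross-validation [Stone, 1977].

**Theorem 3.** *For a nontrivial class satisfying LIST, we have $0<m\le b$ and*

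$$b\le\liminf_T T\,\mathrm{Risk}_T\le\limsup_T T\,\mathrm{Risk}_T\le 2b,$$

$$(b-o(1))\ln T\le \mathrm{Val}_T\le db\ln T+O(1).$$

*In particular, (1) holds.*

### 3.1 Proofs

Write $\mathrm{Ent}$ for Shannon entropy. The next lemma is a derivative-free form of one direction of the criterion of van Erven et al. [2012].

**Lemma 4.** *Assume LI and let $c>0$. If $\Phi-2c\,\mathrm{Ent}$ is convex on the simplex over every finite set of outcomes, then $m\le c$.*

*Proof.* Put $\eta=1/(2c)$, fix $\pi$, and let $\ell(z)=-\eta^{-1}\ln\mathbb E_\pi e^{-\eta f(\mathbf u;z)}$. Let $Z\sim P$ have finite support. Given $Z$, let $U=\mathbf u$ with probability $\pi(\mathbf u)e^{-\eta(f(\mathbf u;Z)-\ell(Z))}$. Then

$$\begin{aligned}\eta\,\mathbb E\,\ell(Z)&=\eta\,\mathbb E f(U;Z)+\mathbb E\,\mathrm{KL}(P_{U|Z}\,\|\,\pi)\\ &\ge \eta\,\mathbb E\,\Phi(P_{Z|U})+\mathrm{Ent}(P)-\mathbb E\,\mathrm{Ent}(P_{Z|U})\ \ge\ \eta\,\Phi(P).\end{aligned}$$

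The first inequality bounds the expected divergence below by the mutual information. The second is Jensen's inequality.

Thus $\min_{\mathbf w}\mathbb E_P[f(\mathbf w;Z)-\ell(Z)]\le0$ for every finitely supported $P$. By the minimax theorem, any finitely many of the compact sets $\{\mathbf w:f(\mathbf w;z)\le\ell(z)\}$ intersect. Hence all of them do. $\square$

*Proof of Lemma 1.* Suppose $c_*<c<\infty$. Fix a nonconstant segment $P_\theta=P_0+\theta v$, $\theta\in[0,1]$, in the relative interior of a finite simplex. The function $\varphi(\theta)=-\Phi(P_\theta)$ is convex and Lipschitz, so its second derivative is a finite measure $\mu$. The Fisher information is

$$I(\theta)=\sum_i \frac{v_i^2}{P_{\theta,i}}=-\frac{d^2}{d\theta^2}\mathrm{Ent}(P_\theta).$$

Give $\theta$ a continuous density $q$ with compact support in $(0,1)$, and let $\hat\theta$ be its posterior mean. Up to an affine function, $\varphi(\theta)=\int(\theta-a)_+\,\mu(da)$. Therefore $\mathrm{Bay}_n=\int r_n(a)\,\mu(da)$, where

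$$\begin{aligned}r_n(a)&=\mathbb E(\theta-a)_+-\mathbb E(\hat\theta-a)_+\\&=\mathbb E\big[(\theta-a)_+\mathbf 1\{\hat\theta\le a\}+(a-\theta)_+\mathbf 1\{\hat\theta>a\}\big].\end{aligned}$$

Pair the parameters $a_\pm=a\pm h/\sqrt n$. The two error probabilities of a test sum to at least one minus the total variation distance, so

$$n\,r_n(a)\ge\int_0^\infty h\,\min\{q(a_+),q(a_-)\}\,\Big[1-\mathrm{TV}\big(P_{a_+}^{\otimes n},P_{a_-}^{\otimes n}\big)\Big]\,dh .$$

Under the two hypotheses, the log-likelihood ratio converges in law to $N(\pm2h^2I(a),4h^2I(a))$. So the bracket tends to $2\Pr(G>h\sqrt{I(a)})$, where $G$ is standard normal. Fatou's lemma gives

$$\liminf_n n\,r_n(a)\ge q(a)\int_0^\infty 2h\Pr\big(G>h\sqrt{I(a)}\big)\,dh=\frac{q(a)}{2I(a)}.$$

A second use of Fatou's lemma gives $\int \frac{q}{2I}\,d\mu\le c$. Since $q$ is arbitrary, $\mu(d\theta)\le2c\,I(\theta)\,d\theta$.

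Hence $\Phi-2c\,\mathrm{Ent}$ is convex on every interior segment, and by continuity on the whole simplex. Apply Lemma 4 and let $c\downarrow c_*$. $\square$

The batch upper bound uses the passage from mixability to a variance bound [van Erven et al., 2015] and the localization idea of Catoni [2007]. We prove it in the appendix.

**Lemma 5.** *Assume LI and $0<m<\infty$, and put $A=B+4m$. Let $\widehat{\mathbf w}$ be the mean of the density on $S$ proportional to $\exp\big(-\frac1{2A}\sum_{t\le T} f(\mathbf w;Z_t)\big)$. Then*

$$\mathbb E\exp\Big(\frac{T}{16A}\big(F_P(\widehat{\mathbf w})-\min_S F_P\big)\Big)\le e^d .$$

*Proof of Theorem 2.* The lower bounds follow from (2) and Lemma 1. They show that (a) and (b) each imply (c). Given (c), Lemma 5 yields the tail bound by Markov's inequality and (a) by Jensen's inequality.

For the regret bound, cover $S$ by $N=O(T^{d/2})$ Euclidean balls of radius $r=T^{-1/2}$ centered in $S$. On the intersection of each ball with $S$, run online gradient descent from the center. Its regret on that set is at most $rL_2\sqrt T=L_2$, where $L_2$ is the Euclidean Lipschitz constant [Zinkevich, 2003].

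For an $\eta$-mixable loss, the aggregating algorithm has regret at most $\eta^{-1}\ln N$ against any $N$ experts [Vovk, 1998]. Use the $N$ runs as experts, with $\eta=1/(2m)$. This gives $\mathrm{Val}_T\le2m\ln N+L_2\le md\ln T+O(1)$. $\square$

The upper bound $2b$ in Theorem 3 is a leave-one-out argument. The difficulty is that $b$ controls infinitesimal changes of a weight, whereas leaving out an example changes its weight from about one to zero. Without smoothness these effects can differ. The next lemma, proved in the appendix, shows that they agree on average.

Fix $\sigma\in(0,\frac12]$ and outcomes $z_1,\dots,z_n$. Let $X_1,\dots,X_n$ be independent and uniform on $[1-\sigma,1+\sigma]$. Let $\ell_i(y)$ be the loss on $z_i$ of the weighted minimizer when $X_i$ is replaced by $y$. Since $\Phi$ is concave, $\ell_i$ is nonincreasing. Put

$$D_i:=\frac{\ell_i(0)-\ell_i(1+\sigma)}{1+\sigma}-\frac{\ell_i(1-\sigma)-\ell_i(1+\sigma)}{2\sigma}.$$

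**Lemma 6.** *Under LIST, $\ \sup_{z_1,\dots,z_n}\big|\sum_i\mathbb E_X D_i\big|\to0$ as $n\to\infty$.*

*Proof of Theorem 3.* We first show that $b\le c_*$. Fix distinct outcomes $z_1,\dots,z_k$. By homogeneity, $\nabla\Phi$ is differentiable at almost every $P$ in the simplex, and $M=-\nabla^2\Phi(P)$ satisfies $MP=0$. At such a point,

$$\begin{aligned}F_P(\mathbf w(Q))-\Phi(P)&=\Phi(Q)-\Phi(P)-\nabla\Phi(Q)\cdot(Q-P)\\&=\tfrac12(Q-P)^\top M(Q-P)+o(|Q-P|^2).\end{aligned}$$

Take a Dirichlet$(\alpha)$ prior. The Bayes rule is $\mathbf w(\bar P_n)$, and $\bar P_n$ is within $O(1/n)$ of the empirical distribution. Given $P$, the vector $\sqrt n(\bar P_n-P)$ therefore converges in law to $N(0,\operatorname{diag}P-PP^\top)$.

Since $\frac12\operatorname{tr}\big(M(\operatorname{diag}P-PP^\top)\big)=\beta(P)$, Fatou's lemma gives $\mathbb E_{\mathrm{Dir}(\alpha)}\beta\le c_*$. Letting $\alpha$ range over positive integer vectors, we get $\int \beta p\le c_*\int p$ for every polynomial $p$ in $P_1,\dots,P_k$ with nonnegative coefficients. By Bernstein approximation the same holds for every continuous $p\ge0$. So $\beta\le c_*$ almost everywhere, and (2) gives both lower bounds.

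Next we show that $m\le b$. At almost every $x$, the matrix $M=-\nabla^2\Phi(x)$ is positive semidefinite, so

$$v^\top Mv\le\Big(\sum_i|v_i|\sqrt{M_{ii}}\Big)^2\le2\beta(x)\sum_i \frac{v_i^2}{x_i}.$$

For $c>b$, the function $\Phi(x)+2c\sum_ix_i\ln x_i$ thus has a locally Lipschitz gradient and an almost everywhere positive semidefinite Hessian. It is convex, and Lemma 4 gives $m\le c$. The regret upper bound now follows from Theorem 2.

It remains to bound the risk. Consider the learner that minimizes the $X$-weighted loss on $n-1$ examples. Take $n$ i.i.d. outcomes. For each $i$, the expected risk of this learner is $\mathbb E\,\ell_i(0)=\mathbb E[X_i\ell_i(0)]$. Also

$$n\min_S F_P\ge\mathbb E\,\Phi(X)=\sum_i\mathbb E[X_i\ell_i(X_i)].$$

Hence $n$ times the expected excess risk is at most $(1+\sigma)\sum_i\mathbb E[\ell_i(0)-\ell_i(1+\sigma)]$. On the other hand, $X$ has a density, so

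$$2b\ge\sum_i\mathbb E[-X_i\ell_i'(X_i)]\ge(1-\sigma)\sum_i\mathbb E\,\frac{\ell_i(1-\sigma)-\ell_i(1+\sigma)}{2\sigma}.$$

By Lemma 6, $n\,\mathrm{Risk}_{n-1}\le(1+\sigma)^2\big(\frac{2b}{1-\sigma}+o(1)\big)$. Let $n\to\infty$ and then $\sigma\to0$. $\square$

## 4 Two Extreme Classes

We omit the additive constants that make the losses below nonnegative.

### 4.1 Regret Larger by a Factor of Order $d$

**Theorem 7.** *For every $d\ge1$ and $\delta\in(0,1)$ there is a class of quadratic losses in $\mathbb R^d$, satisfying LIST, such that*

$$\mathrm{Risk}_T\le(1+\delta)\frac d{2T}\ \text{ for all }T,\qquad \liminf_T\frac{\mathrm{Val}_T}{\ln T}\ge(1-\delta)\frac{d(d+1)}4 .$$

*Proof.* Identify $\mathbf w\in\mathbb R^d$ with a polynomial $\mathbf w(\cdot)$ of degree less than $d$. Define a vector $g_x$ and a positive definite matrix $h_x$ by

$$g_x\cdot\mathbf w=\mathbf w(x),\qquad \mathbf w^\top h_x\mathbf w=\int_0^\infty\mathbf w(x+y)^2e^{-y}\,dy .$$

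Let $S=\{|\mathbf w|\le r\}$. An outcome is a triple $(x,s,\mathbf v)\in[0,\Lambda]\times\{\pm1\}\times S$, and

$$f(\mathbf w;(x,s,\mathbf v))=\tfrac12(\mathbf w-\mathbf v)^\top h_x(\mathbf w-\mathbf v)-s\,g_x\cdot\mathbf w .$$

LIST holds by compactness. We will choose $\Lambda$ large and then $r$ small. Constants $C$ depend only on $d$ and $\Lambda$.

*The batch bound.* Let $D$ be the matrix of differentiation, which has trace zero. Integration by parts gives $g_xg_x^\top=h_x-h_xD-D^\top h_x$. So for every distribution, with $H=\mathbb E\,h_x$,

$$\mathbb E\,g_x^\top H^{-1}g_x=d-2\operatorname{tr}D=d. \tag{4}$$

Let $\widehat{\mathbf w}$ minimize the empirical risk $\widehat F$, and put $\xi=\nabla F_P(\widehat{\mathbf w})-\nabla\widehat F(\widehat{\mathbf w})$. Then $\widehat{\mathbf w}$ also minimizes $F_P(\mathbf w)-\xi\cdot\mathbf w$ over $S$. Writing $\mathbf e$ for its difference from the minimizer of $F_P$, the excess risk is at most

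$$\xi\cdot\mathbf e-\tfrac12\mathbf e^\top H\mathbf e\le\tfrac12\,\xi^\top H^{-1}\xi .$$

The vector $\xi$ is the centered sample mean of $s\,g_x$, plus two terms coming from the centered sample means of $h_x$ and $h_x\mathbf v$. These two terms have root mean square at most $Cr/\sqrt T$. By (4), $\mathrm{Risk}_T\le(\sqrt d+Cr)^2/(2T)$.

*The adversary.* As in the lower bounds for square loss [Abernethy et al., 2009], we make following the leader the best response. Let $F_t$ be the cumulative loss and $\mathbf u_t$ its minimizer over $S$. For an even number $N$ of rounds, play $x=0$, $\mathbf v=0$ and alternating signs, so that $\mathbf u_N=0$. Afterwards play

$$x_t=\Lambda-(\ln t\bmod\Lambda),\qquad\mathbf v_t=\mathbf u_{t-1},\qquad s_t\text{ a uniform random sign}.$$

If $|\mathbf u_t|$ exceeds $r/2$ at some time $t>N$, switch to drawing each later outcome uniformly from the past ones.

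Before the switch, $H_t=\nabla^2F_t$ is deterministic and $|H_t^{-1}g_{x_t}|\le C/t$. For large $N$ we therefore have $\mathbf u_t=\mathbf u_{t-1}+s_tH_t^{-1}g_{x_t}$. By Kolmogorov's inequality, the switch ever occurs with probability at most $C/(Nr^2)$.

In every round $t>N$, the point $\mathbf u_{t-1}$ minimizes the conditional expected loss. So the expected regret of any algorithm is at least

$$\mathbb E\sum_{N<t\le T}\big[F_t(\mathbf u_{t-1})-F_t(\mathbf u_t)\big]-O(1)\ \ge\ \Big(1-\frac C{Nr^2}\Big)\sum_{N<t\le T}\frac12\,g_{x_t}^\top H_t^{-1}g_{x_t}-O(1). \tag{5}$$

Here we used that every bracket is nonnegative, and $H_t$ denotes the Hessian on the path with no switch.

*The value of the schedule.* Define $G_x=\int_0^\infty e^{-u}h_{x+u}\,du$, so that

$$\mathbf w^\top G_x\mathbf w=\int_0^\infty\mathbf w(x+y)^2\,ye^{-y}\,dy .$$

The Laguerre polynomials $L_k^{(1)}$ are orthogonal for the weight $ye^{-y}$. Their squared norms and their values at zero both equal $k+1$. Hence

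$$g_x^\top G_x^{-1}g_x=\sum_{k=0}^{d-1}(k+1)=\frac{d(d+1)}2 .$$

Let $a_t=\ln t\bmod\Lambda$. For $te^{-a_t}\le j\le t$ we have $x_j=x_t+\ln(t/j)$. These rounds contribute to $H_t/t$ a Riemann sum for $\int_0^{a_t}e^{-u}h_{x_t+u}\,du\preceq G_{x_t}$.

The earlier rounds form a fraction at most $e^{-a_t}$ of the total. By Taylor's formula, $h_{x'}\preceq C_d(1+\Lambda)^{2d}G_x$ whenever $|x-x'|\le\Lambda$, where $C_d$ depends only on $d$. So when $a_t\ge\sqrt\Lambda$,

$$H_t\preceq t\Big(1+C_d(1+\Lambda)^{2d}e^{-\sqrt\Lambda}+o(1)\Big)G_{x_t}.$$

Such $t$ have logarithmic density $1-\Lambda^{-1/2}$. Substitute in (5), choosing first $\Lambda$, then $r$, then $N$. $\square$

### 4.2 Risk Larger by a Factor of Two

In the next class, the hardest distribution moves as the sample size grows. An online adversary cannot follow it, because its past outcomes stay in the comparator's loss.

**Theorem 8.** *For every $\delta\in(0,1)$ and all sufficiently large $d$, there is a class in $\mathbb R^d$ with $d+1$ outcomes, satisfying LIST, such that*

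$$\mathrm{Val}_T\le(1+\delta)\frac d2\ln T+O(1),\qquad\liminf_T T\,\mathrm{Risk}_T\ge(1-\delta)\,d .$$

The building block is a function that adds almost nothing to the maximal Laplacian of $|y|^2/2$, yet makes the Bayes excess risk about $d$ instead of at most $d/2$. It is constructed in the appendix.

**Lemma 9.** *For every $\delta>0$ and all large $d$, there are a smooth compactly supported $h:\mathbb R^d\to\mathbb R$ and a finitely supported random vector $\vartheta$ with the following properties. Everywhere, $\nabla^2h\succeq-(1+\delta)I$ and $\Delta h\le\delta d$. If $G\sim N(0,I)$ is independent of $\vartheta$ and $\hat\vartheta=\mathbb E[\vartheta\mid\vartheta+G]$, then*

$$\mathbb E\big[\tfrac12|\vartheta-\hat\vartheta|^2+h(\vartheta)-h(\hat\vartheta)\big]\ge(1-\delta)d .$$

*Proof of Theorem 8.* It suffices to take $\delta\le\frac13$ and prove the regret bound with $5\delta$ in place of $\delta$.

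Let the outcomes be the vertices $z_0,\dots,z_d$ of a regular simplex centered at the origin, with $|z_i|^2=d$. The distribution with mean $\theta$ is $P_\theta(z_i)=(1+\theta\cdot z_i)/(d+1)$. Its covariance $C_\theta$ is a polynomial in $\theta$, which we extend to all of $\mathbb R^d$. We have $C_0=I$ and $\operatorname{tr}C_\theta=d-|\theta|^2$.

Put $n_k=k^4$ and $a_k=(K/k)e_1$, and define

$$\phi(\theta)=\frac{1+2\delta}2|\theta|^2+\sum_{k\ge k_0}\frac1{n_k}\,h\big(\sqrt{n_k}(\theta-a_k)\big).$$

Choose $K$ so that the summands have disjoint supports. Then choose $k_0$ so that these supports lie inside the simplex and $C_\theta\preceq(1+\delta)I$ on them. The function $\phi$ is $\delta$-strongly convex, has a Lipschitz gradient, and satisfies

$$\operatorname{tr}\big(\nabla^2\phi(\theta)\,C_\theta\big)\le(1+5\delta)d\qquad(\theta\ne0). \tag{6}$$

Let $f(\mathbf w;z)=\phi^*(\mathbf w)-z\cdot\mathbf w$, where $\phi^*$ is the convex conjugate. Let $S$ be a ball containing the image of the simplex under $\nabla\phi$. Then LIST holds, and $\Phi(P_\theta)=-\phi(\theta)$.

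*The batch bound.* For sample size $n_k$, use the prior $\theta=a_k+\vartheta/\sqrt{n_k}$. Let $\hat\vartheta_k$ be the posterior mean of $\vartheta$. Taking $K$ large enough that only the $k$th summand is active on the convex hull of this prior,

$$n_k\,\mathrm{Bay}_{n_k}=\mathbb E\Big[\frac{1+2\delta}2|\vartheta-\hat\vartheta_k|^2+h(\vartheta)-h(\hat\vartheta_k)\Big].$$

The Fisher information at $a_k$ tends to the identity. By the central limit theorem, the finitely many log-likelihood ratios converge jointly to those of the observation $\vartheta+G$. So the bounded pair $(\vartheta,\hat\vartheta_k)$ converges in law to $(\vartheta,\hat\vartheta)$.

Lemma 9 now gives the claimed lower bound along $n_k$. It extends to all $T$, because $\mathrm{Risk}_T$ is nonincreasing and $n_{k+1}/n_k\to1$.

*The regret bound.* Let $\phi_t(\theta)=\mathbb E\,\phi(\theta+t^{-3/4}G)$. This function is $\delta$-strongly convex, with bounded Hessian and third derivatives $O(t^{3/4})$. Also $\phi\le\phi_{t+1}\le\phi_t\le\phi+O(t^{-3/2})$.

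Let $\theta$ be the mean of the first $t-1$ outcomes, with $\theta=0$ when $t=1$. By the minimax theorem, Taylor's formula and (6),

$$\begin{aligned}&\min_{\mathbf w}\max_z\Big[f(\mathbf w;z)+t\,\phi_t\Big(\theta+\frac{z-\theta}t\Big)\Big]=\max_\mu\Big[-\phi(\mu)+t\,\mathbb E_{P_\mu}\phi_t\Big(\theta+\frac{Z-\theta}t\Big)\Big]\\
&\qquad\le(t-1)\phi_t(\theta)+\max_\mu\Big[-\frac\delta2|\mu-\theta|^2+\frac{(1+5\delta)d+O(|\mu-\theta|)}{2t}\Big]+O(t^{-5/4})\\
&\qquad\le(t-1)\phi_t(\theta)+\frac{(1+5\delta)d}{2t}+O(t^{-5/4}).\end{aligned}$$

Play the minimizing $\mathbf w$ in each round and telescope, using $\phi_t\le\phi_{t-1}$. With $\theta_T$ the final mean,

$$\sum_{t\le T}f(\mathbf w_t;z_t)+T\phi(\theta_T)\le(1+5\delta)\frac d2\ln T+O(1).$$

The left side is the regret. $\square$

## Appendix

*Proof of Lemma 5.* Let $\mathbf w^\star$ minimize $F_P$, and put $\eta=1/(2m)$. Write $Y=f(\mathbf w;Z)-f(\mathbf w^\star;Z)$ and $\mathcal E(\mathbf w)=\mathbb EY$.

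Apply mixability to $\pi=(1-s)\delta_{\mathbf w^\star}+s\delta_{\mathbf w}$. Optimality of $\mathbf w^\star$ gives $\mathbb E\ln(1-s+se^{-\eta Y})\le0$. Letting $s\to0$ gives $\mathbb Ee^{-\eta Y}\le1$.

Since $e^{-y}\ge1-y+y^2/(2+\eta B)$ for $y\le\eta B$, it follows that $\mathbb EY^2\le A\,\mathcal E$. With $\lambda=1/(2A)$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives

$$\mathbb Ee^{-\lambda Y}\le e^{-\lambda\mathcal E/2},\qquad\mathbb Ee^{\lambda Y}\le e^{3\lambda\mathcal E/2}.$$

Let $\Sigma(\mathbf w)$ be the sum of the $T$ sampled values of $Y$. With integrals over $S$, define

$$\Gamma(s)=\int e^{-s\lambda T\mathcal E},\qquad U=\int e^{\lambda T\mathcal E/4-\lambda\Sigma},\qquad W=\int e^{-\lambda\Sigma}.$$

Then $\mathbb EU\le\Gamma(1/4)$. By Cauchy–Schwarz, $\Gamma(3/2)^2\le W\int e^{\lambda\Sigma-3\lambda T\mathcal E}$, and so $\mathbb E[1/W]\le1/\Gamma(3/2)$. Contracting $S$ towards $\mathbf w^\star$ by a factor of $6$ and using convexity gives $\Gamma(3/2)\ge6^{-d}\,\Gamma(1/4)$.

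By Jensen's inequality, $e^{\lambda T\mathcal E(\widehat{\mathbf w})/4}\le U/W$. Hence

$$\mathbb E\,e^{\lambda T\mathcal E(\widehat{\mathbf w})/8}\le\sqrt{\mathbb EU\cdot\mathbb E[1/W]}\le6^{d/2}\le e^d.\qquad\square$$

*Proof of Lemma 6.* The idea is that, at scale $1/n$, almost every loss has many near copies in the sample. Their random weights mask a change in its own weight.

Write $f_i=f_{z_i}$. Constants $C$ depend only on $d,L,\nu$ and the norm. Fix an integer $k\ge2$ and numbers $R,\gamma>0$, and let $n\ge2k$. By (3), $|D_i|\le C/n$. Also by (3), adding losses of total weight at most $2k$ to the weighted sum of any $n-k$ examples moves its minimizer by at most $C_0k/n$ in the maximum norm. We take $R\ge C_0k$.

*Grouping.* For $v\in\mathbb Z^d$, let

$$\chi_v(\mathbf w)=\prod_j\big(1-|nw_j/R-v_j|\big)_+,\qquad Q_v=\{\mathbf w\in S:\|\mathbf w-Rv/n\|_\infty\le2R/n\}.$$

The $\chi_v$ sum to one, and each point lies in at most $5^d$ of the sets $Q_v$.

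For each $v$, partition the indices into classes such that, within a class, $f_i-f_j$ has oscillation at most $\gamma/n$ on $Q_v$. Rescale by $n$, subtract the value at one point, and round on a finite net. This shows that $N=N(R,\gamma)$ classes suffice, whatever $n$, $v$ and the data are. Split each class into groups of size $k$, leaving at most $Nk$ indices over.

Now write

$$\sum_iD_i=\sum_v\sum_i\chi_v(\mathbf w(X))\,D_i .$$

The leftover indices contribute at most $CNk/n$ in absolute value.

For a group $A$ belonging to $v$, let $\mathbf w_A$ minimize $G_A=\sum_{j\notin A}X_jf_j$. For $i\in A$, replace $\chi_v(\mathbf w(X))$ by $\chi_v(\mathbf w_A)$. These two numbers differ by at most $Ck/R$, and both vanish unless $\mathbf w(X)\in Q_v$. So the replacement changes the total by at most $Ck/R$, and the new coefficients sum to at most $5^dn$.

*One group.* Condition on the weights outside $A$, and suppose that $\chi_v(\mathbf w_A)>0$. Fix $i\in A$. For $y\in[0,2k]$, let $\mathbf u(y)$ minimize $G_A+yf_i$, and put $g(y)=f_i(\mathbf u(y))$. By (3), $g$ is $C/n$-Lipschitz.

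Take weights $x_j\in[0,2]$, $j\in A$, with sum $y$. The minimizer of $G_A+\sum_{j\in A}x_jf_j$ and the point $\mathbf u(y)$ both lie in $Q_v$. The two objectives are $\nu n/4$-strongly convex, and their difference has oscillation at most $2k\gamma/n$ on $Q_v$. By (3), the two minimizers are within $C\sqrt{k\gamma}/n$ of each other. Therefore, with $Y=\sum_{j\in A\setminus\{i\}}X_j$,

$$|\ell_i(y)-g(y+Y)|\le C\sqrt{k\gamma}/n\qquad(0\le y\le2).$$

Let $\tau_k=\sup_{|y|\le2}\mathrm{TV}(Y,Y+y)$. The density of $Y$ is unimodal with maximum $O(1/(\sigma\sqrt k))$, so $\tau_k\to0$. On $[0,2]$, the derivative of $y\mapsto\mathbb E_Y\,g(y+Y)$ varies by at most $C\tau_k/n$. Since $D_i$ is a difference of two difference quotients, its conditional expectation is at most $C(\tau_k+\sqrt{k\gamma}/\sigma)/n$ in absolute value.

Altogether,

$$\Big|\sum_i\mathbb E_XD_i\Big|\le C\Big(\frac{Nk}n+\frac kR+\tau_k+\frac{\sqrt{k\gamma}}\sigma\Big).$$

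Let $n\to\infty$, then $R\to\infty$ and $\gamma\to0$, and finally $k\to\infty$. $\square$

*Proof of Lemma 9.* We use a random code whose rate is just above capacity, as in the soft covering argument of Wyner [1975]. Asymptotic notation refers to $d\to\infty$. Let

$$k(x)=\exp\big(d/2-d^{2/3}-|x|^2/2\big),\qquad\kappa=\int k,\qquad\epsilon=e^{-d^{2/3}/2}.$$

Split $k=k_0+k_1$ with $k_0=\min\{k,\epsilon\}$. The function $k_1$ vanishes unless $|x|^2<d-d^{2/3}$. By Chebyshev's inequality, $\kappa^{-1}\int k_1\le2d^{-1/3}$.

*The code.* Choose $\ell\in[d,d+1]$ so that $M=\ell^d/\kappa$ is an integer. Draw $M$ independent uniform points of $[0,\ell)^d$, and let $\Theta$ be their $\ell\mathbb Z^d$-periodic extension. We claim that with positive probability,

$$\Big|\sum_{\theta\in\Theta}(k_0q)(\theta-y)-\fr1{\kappa}\int k_0q\Big|\le\frac1d\quad\text{for all }y\text{ and all }q\in\{1,x_1,\dots,x_d,|x|^2\}. \tag{7}$$

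For fixed $y$ and $q$, the sum has mean $\kappa^{-1}\int k_0q$ and consists of $M$ independent terms, one for each point with its periodic copies. Each term is $O(d\epsilon)$, since all copies but one are at distance at least $\ell/2$ from $y$. The absolute means of the terms add up to at most $d$.

By Bernstein's inequality, a deviation of $1/(2d)$ has probability at most $2\exp(-\Omega(d^{-4}/\epsilon))$. The sum is periodic and $e^{O(d\ln d)}$-Lipschitz in $y$, so a union bound over a net of $e^{O(d^2\ln d)}$ points proves (7). Fix such a set $\Theta$.

*Curvature.* Put

$$p_j(y)=\sum_{\theta\in\Theta} k_j(\theta-y),\qquad V_j(y)=\sum_{\theta\in\Theta} k_j(\theta-y)(\theta-y),\qquad p=p_0+p_1,\qquad \bar h=\ln p .$$

By (7), uniformly in $y$ we have $p_0=1+o(1)$ and $|V_0|\le1$. Also $|V_1|\le\sqrt d\,p_1$ and $\nabla p=V_0+V_1$.

The matrix $I+\nabla^2\bar h(y)$ is the covariance of $\theta$ under the weights $k(\theta-y)/p(y)$, so it is positive semidefinite. By (7) again,

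$$d+\Delta\bar h+|\nabla\bar h|^2=\frac1p\sum_{\theta}k(\theta-y)|\theta-y|^2\le\frac{d+1+d\,p_1}{p_0+p_1}\le(1+o(1))d .$$

Thus $\Delta\bar h\le o(d)$, and $\bar h$ is $\sqrt{2d}$-Lipschitz.

*The prior.* For an integer $R$, let $\vartheta$ be uniform on $\Theta\cap[0,R\ell)^d$, and put $Y=\vartheta+G$. Modulo $\ell\mathbb Z^d$, the vector $Y$ has density $p$ with respect to the uniform distribution. Write $\langle\cdot\rangle$ for the average under that uniform distribution, so that $\langle p_1\rangle\le2d^{-1/3}$. We need three estimates.

First, by Cauchy–Schwarz,

$$J:=\mathbb E|\nabla\bar h(Y)|^2=\Big\langle\frac{|V_0+V_1|^2}{p_0+p_1}\Big\rangle\le\Big\langle\frac{|V_0|^2}{p_0}+d\,p_1\Big\rangle=o(d).$$

Second, $p\le\ell^d$ everywhere, and $p\le2p_1$ wherever $p>4$. Hence

$$\mathbb E\,\bar h(Y)\le\ln4+2\langle p_1\rangle\,d\ln\ell=o(d).$$

Third, $\bar h(\vartheta)\ge\ln k(0)=d/2-o(d)$.

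Let $\tilde\vartheta=Y+\nabla\bar h(Y)$. The three estimates give

$$\mathbb E\big[\tfrac12|\vartheta-\tilde\vartheta|^2+\bar h(\vartheta)-\bar h(\tilde\vartheta)\big]\ge\tfrac12(\sqrt d-\sqrt J)^2+\frac d2-o(d)-\sqrt{2dJ}=d-o(d).$$

By periodicity, the law of the quantity in brackets does not depend on $R$.

Now fix a large $d$ and let $R\to\infty$. The vectors $\tilde\vartheta$ and $\hat\vartheta$ are the averages of $\Theta$ and of $\Theta\cap[0,R\ell)^d$, respectively, under the weights $k(\theta-Y)$. The distance from $Y$ to the complement of the box tends to infinity in probability, so $\hat\vartheta-\tilde\vartheta\to0$ in probability. Since $\bar h$ is bounded and Lipschitz, Fatou's lemma gives the required lower bound for $\hat\vartheta$ and $\bar h$ once $R$ is large.

Finally, let $h(y)=\chi(y/R')\,\bar h(y)$, where $\chi$ is smooth, compactly supported, $[0,1]$-valued and equal to one near the origin. For large $R'$, we have $h=\bar h$ on the convex hull of the support of $\vartheta$. As $\bar h$ and $\nabla\bar h$ are bounded, $\nabla^2h-\chi(\cdot/R')\nabla^2\bar h\to0$ uniformly as $R'\to\infty$. The two curvature bounds follow. $\square$
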